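# A Short Proof of the 2/5-Approximation for Streaming Submodular Maximization under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Kakimura (Algorithmica 2021) showed that a monotone submodular function can be maximized under a knapsack constraint of capacity $K$, within a factor of $2/5-\varepsilon$, in one pass and $O(K\varepsilon^{-4}\log^4K)$ space. We give a short, self-contained proof of this theorem, which also lowers the space to $O(K\varepsilon^{-1}\log K)$. We run the ordinary thresholding algorithm and, independently, remember pairs of items of each size. When the stream ends, we add at most one remembered item to a thresholding solution. The analysis consists of two elementary lemmas and needs no case distinction on the sizes of the optimal items.

## 1 Introduction

Let $E$ be a set of $n\ge1$ items and let $f:2^E\to\mathbb R_+$. Write $f(e\mid S)=f(S\cup\{e\})-f(S)$. We call $f$ *monotone* if these differences are nonnegative, and *submodular* if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. Given a function with both properties, a positive integer $K$, and sizes $c:E\to\{1,\dots,K\}$, we wish to

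$$\text{maximize}\quad f(S)\quad\text{subject to}\quad c(S):=\sum_{e\in S}c(e)\le K,\quad S\subseteq E. \tag{1}$$

We use the streaming model of [5]. The items are presented once, in an arbitrary order. An item or a number occupies $O(1)$ space, and an oracle returns the value of any set of items currently in memory, feasible or not. Throughout, $0<\varepsilon\le1$, and $\log K$ is read as $1$ when $K=1$.

**Table 1:** Single-pass algorithms for problem (1). Here $k\le K$ is the largest cardinality of a feasible set.

| | ratio | space |
|---|---|---|
| This paper | $2/5-\varepsilon$ | $O(K\varepsilon^{-1}\log K)$ |
| Huang and Kakimura [5] | $2/5-\varepsilon$ | $O(K\varepsilon^{-4}\log^4K)$ |
| Huang, Kakimura and Yoshida [7] | $4/11-\varepsilon$ | $O(K\varepsilon^{-4}\log^4K)$ |
| Yu, Xu and Cui [9] | $1/3-\varepsilon$ | $O(K\varepsilon^{-1}\log K)$ |
| Hajiaghayi, Mittal and Monemizadeh [4] | $1/2-\varepsilon$ | $O_\varepsilon(k)$, with a constant from Ramsey's theorem |

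We prove the main theorem of Huang and Kakimura [5, Theorem 1.1] in the following stronger form.

**Theorem 1.1.** *Problem (1) has a deterministic single-pass $(2/5-\varepsilon)$-approximation algorithm that uses $O(K\varepsilon^{-1}\log K)$ space and $O(n\varepsilon^{-1}\log K)$ oracle calls.*

**Our Technique.** Let OPT be an optimal solution, $v$ its value, and $o_1$ its largest item. The thresholding algorithm [2, 7, 9] accepts an item if it fits and its gain per unit size is high enough. For a suitable threshold, its output $S$ either has value about $\frac25v$ or more, or leaves room for $o_1$ and satisfies $f(S\cup\{o_1\})\ge\frac35v$. This is Lemma 2.1, a fixed-threshold version of the Greedy+Max argument of Avdiukhin, Yaroslavtsev and Zhou [1, Lemma 2.5 and Theorem 2.6].

By the time $S$ is known, $o_1$ may have been discarded, so we need a substitute for it. This idea comes from the procedure PickOneItem of Huang, Kakimura and Yoshida [7], as does the fact that two candidates suffice to retain a $2/3$ fraction of the value. Lemma 2.2 proves a variant of their result. Keeping candidates for every possible size also appears in [5, Lemma 3.19].

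What we change is the set in which the substitution is made. In [5, 7], the substitute replaces $o_1$ *in the optimal solution*, and thresholding then competes with the modified solution. The thresholding run thus depends on the substitute, which may arrive late. Huang, Kakimura and Yoshida use more than one pass for this reason. Huang and Kakimura reach one pass by distinguishing five regimes for the sizes of the two largest optimal items, which they handle with three new procedures and two algorithms from [7].

We instead replace $o_1$ *in the set $S\cup\{o_1\}$, after thresholding has finished*. One pair of candidates serves every set $S$, so the two procedures never interact and the arrival time of $o_1$ plays no role. The resulting ratio is $\frac23\cdot\frac35=\frac25$.

**Related Work.** Offline, Sviridenko [8] obtained the ratio $1-1/e$ for problem (1). With $O(\varepsilon^{-1})$ passes, the ratio $1/2-\varepsilon$ was obtained in [6] and, more efficiently, in [1]. In one pass, exceeding $1/2$ by a constant requires space growing with $n$, even for unit sizes [3].

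Hajiaghayi, Mittal and Monemizadeh [4, Theorem 1.8] recently attained $1/2-\varepsilon$ in one pass, even for real sizes. Taking $\varepsilon=1/10$ in their result gives another proof of the Huang–Kakimura theorem. That route relies on Ramsey's theorem, which puts a very large constant in the space bound. We do not recover the ratio $1/2$ here. The proof below uses no result from any of these papers as a black box.

## 2 Preliminaries

We abbreviate $S\cup\{e\}$ to $S+e$ and $f(\{e\})$ to $f(e)$. Adding items one at a time gives two standard consequences of monotonicity and submodularity:

$$f(B)\le f(A)+\sum_{e\in B\setminus A}f(e\mid A), \tag{2}$$

$$f(A)+f(B)\ge f(C)+f(D)\qquad\text{if } C\subseteq A\cup B\text{ and }D\subseteq A\cap B. \tag{3}$$

Since $f\ge0$, inequality (3) implies *subadditivity*: $f(A\cup B)\le f(A)+f(B)$. We do not assume $f(\emptyset)=0$.

Every singleton is feasible, so by monotonicity we can fix a nonempty optimal solution OPT. Let $o_1$ be an item of maximum size in OPT, and put

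$$v=f(\mathrm{OPT}),\qquad m=\max_{e\in E}f(e),\qquad d=K-c(o_1)+1.$$

Sizes are positive integers, so $|\mathrm{OPT}|\le d\le K$. Optimality and subadditivity then give

$$m\le v\le dm. \tag{4}$$

### 2.1 Thresholding

Algorithm 1 is the usual thresholding algorithm, with a parameter $\tau>0$. Its output $S_\tau$ is feasible and hence has at most $K$ items.

**Algorithm 1** (see [2, 7, 9])

```
procedure Thresholding(τ)
    S := ∅
    for each arriving item e do
        if f(e | S) ≥ τ·c(e) and c(S) + c(e) ≤ K then S := S + e
    return S_τ := S
```

**Lemma 2.1.** *For every $\tau>0$, the set $S=S_\tau$ satisfies at least one of the following:*

*(i) $f(S)\ge\tau d$;*

*(ii) $c(S)+c(o_1)\le K$ and $f(S+o_1)\ge v-\tau d$.*

*Proof.* Summing the gains of the accepted items gives $f(S)\ge\tau c(S)$. Thus (i) holds if $c(S)\ge d$.

Otherwise $c(S)\le d-1=K-c(o_1)$. As $o_1$ is a largest item of OPT, every $e\in\mathrm{OPT}\setminus(S+o_1)$ fitted when it arrived. It was therefore rejected because its gain was below $\tau c(e)$, and submodularity gives $f(e\mid S+o_1)<\tau c(e)$. By (2),

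$$v\le f(S+o_1)+\tau\,c(\mathrm{OPT}\setminus\{o_1\})\le f(S+o_1)+\tau d.\qquad\square$$

### 2.2 Replacing the Largest Item

Algorithm 2 has a parameter $\theta>0$ and ignores items of value less than $\theta$. Among the remaining items of each size $s$, it keeps the first one, $a_s$, and a best partner $b_s$ for it. The two may coincide. Its output $X_\theta$ has at most $2K$ items.

**Algorithm 2**

```
procedure Pairs(θ)
    a_s and b_s are undefined for s = 1, …, K
    for each arriving item e with f(e) ≥ θ do
        s := c(e)
        if a_s is undefined then a_s := e and b_s := e
        else if f({a_s, e}) > f({a_s, b_s}) then b_s := e
    return X_θ := the set of all defined a_s and b_s
```

**Lemma 2.2.** *Suppose that $0<\theta\le f(o_1)\le(1+\varepsilon)\theta$. For every $S\subseteq E$, there is an item $x\in X_\theta$ with $c(x)=c(o_1)$ and*

$$f(S+x)\ge\frac{2-\varepsilon}{3}\,f(S+o_1).$$

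*Proof.* The procedure does not ignore $o_1$, so it ends with a pair $a,b$ for the size $c(o_1)$. By construction, $f(a)\ge\theta\ge(1-\varepsilon)f(o_1)$ and $f(\{a,b\})\ge f(\{a,o_1\})$. Two applications of (3) give

$$\begin{aligned}
f(S+a)+f(S+b)&\ge f(\{a,b\})+f(S),\\
f(S+a)+f(\{a,o_1\})&\ge f(S+o_1)+f(a).
\end{aligned}$$

Adding them and using $f(\{a,b\})\ge f(\{a,o_1\})$, we obtain

$$\begin{aligned}
2f(S+a)+f(S+b)&\ge f(S+o_1)+f(S)+f(a)\\
&\ge f(S+o_1)+(1-\varepsilon)\bigl(f(S)+f(o_1)\bigr)\\
&\ge(2-\varepsilon)f(S+o_1),
\end{aligned}$$

where the last step is subadditivity. Hence $x=a$ or $x=b$ has the required property. $\square$

## 3 The Single-Pass Algorithm

We first assume that the largest singleton value $m$ is known. Section 3.2 removes this assumption.

### 3.1 Algorithm with Known Maximum Singleton Value

For $\mu\ge0$, define

$$\mathcal T(\mu)=\Bigl\{(1+\varepsilon)^i \;\Bigm|\; i\in\mathbb Z,\ \ \frac{\mu}{10K}\le(1+\varepsilon)^i\le\mu\Bigr\}.$$

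This set has at most $1+\log_{1+\varepsilon}(10K)=O(\varepsilon^{-1}\log K)$ members, and it is empty for $\mu=0$.

**Algorithm 3**

1. In a single pass, run Thresholding$(t)$ and Pairs$(t)$ for all $t\in\mathcal T(m)$ in parallel.
2. Let $X=\bigcup_{t\in\mathcal T(m)}X_t$. Return a feasible set of largest value among $\emptyset$, the sets $S_t$, and the sets $S_t+x$, where $t\in\mathcal T(m)$ and $x\in X$.

**Theorem 3.1.** *Algorithm 3 returns a feasible set of value at least $\frac25(1-\varepsilon)v$.*

*Proof.* If $m=0$, then $v=0$ by (4), so assume $m>0$. Let $\tau$ be the integer power of $1+\varepsilon$ with

$$\tau\le\frac{2v}{5d}<(1+\varepsilon)\tau.$$

By (4), $d\le K$ and $\varepsilon\le1$, we have $m/(5K)\le\tau\le m$, so $\tau\in\mathcal T(m)$. Let $S=S_\tau$. We may assume $f(S)<\frac25(1-\varepsilon)v$, since $S$ is a feasible candidate in Step 2. Then $f(S)<\tau d$, so Lemma 2.1 gives

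$$c(S)+c(o_1)\le K\qquad\text{and}\qquad f(S+o_1)\ge v-\tau d\ge\tfrac35v.$$

By subadditivity, $f(o_1)\ge f(S+o_1)-f(S)\ge v/5\ge m/5$. The integer power $\theta$ of $1+\varepsilon$ with $\theta\le f(o_1)<(1+\varepsilon)\theta$ therefore lies in $[m/10,m]$, and so belongs to $\mathcal T(m)$. Lemma 2.2 now provides $x\in X$ with $c(S+x)\le c(S)+c(o_1)\le K$ and

$$f(S+x)\ge\frac{2-\varepsilon}{3}\cdot\frac35v\ge\frac25(1-\varepsilon)v.\qquad\square$$

### 3.2 Algorithm with Dynamic Update

It remains to carry out Step 1 without knowing $m$. We use the device of Badanidiyuru *et al.* [2].

*Proof of Theorem 1.1.* Maintain the largest singleton value $\mu$ seen so far, starting from $\mu=0$. When an item arrives, first update $\mu$. Then delete the runs whose parameter has left $\mathcal T(\mu)$, and start fresh runs of both procedures for each parameter that has entered it. Finally, pass the item to all current runs.

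At the end of the stream, $\mu=m$. Fix $t\in\mathcal T(m)$. Since $\mu/(10K)\le m/(10K)\le t$ at all times, the two runs with parameter $t$ start at the first item of value at least $t$ and are never deleted. Every earlier item $e$ satisfies

$$f(e\mid\emptyset)\le f(e)<t\le t\,c(e),$$

so it would have left the initial state of both procedures unchanged. We therefore obtain exactly the sets $S_t$ and $X_t$ of Algorithm 3. By Theorem 3.1, Step 2 returns a $(2/5-\varepsilon)$-approximate solution.

At any time there are $O(\varepsilon^{-1}\log K)$ parameters. Each accounts for $O(K)$ space and $O(1)$ oracle calls per arriving item. Step 2 examines its candidates one at a time in $O(K)$ additional space, and there are $O(n\varepsilon^{-1}\log K)$ of them because $|X|\le n$. The totals are $O(K\varepsilon^{-1}\log K)$ space and $O(n\varepsilon^{-1}\log K)$ oracle calls. $\square$

## References

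[1] D. Avdiukhin, G. Yaroslavtsev, and S. Zhou. "Bring your own greedy"+Max: Near-optimal 1/2-approximations for submodular knapsack. arXiv:1910.05646, 2019.

[2] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, pages 671–680, 2014.

[3] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, pages 1363–1374, 2020.

[4] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

[5] C.-C. Huang and N. Kakimura. Improved streaming algorithms for maximizing monotone submodular functions under a knapsack constraint. *Algorithmica*, 2021. Preliminary version in *WADS*, 2019.

[6] C.-C. Huang and N. Kakimura. Multi-pass streaming algorithms for monotone submodular function maximization. arXiv:1802.06212, 2018.

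[7] C.-C. Huang, N. Kakimura, and Y. Yoshida. Streaming algorithms for maximizing monotone submodular functions under a knapsack constraint. In *APPROX/RANDOM*, LIPIcs 81, pages 11:1–11:14, 2017.

[8] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32(1):41–43, 2004.

[9] Q. Yu, E. L. Xu, and S. Cui. Streaming algorithms for news and scientific literature recommendation: Submodular maximization with a $d$-knapsack constraint. arXiv:1603.05614, 2016.
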